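# Truthful Sets Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

In the *sets-$k$-means* problem, each of $n$ people has a set of $m$ addresses in $\mathbb{R}^d$. We place $k$ centers, and a person pays the squared distance between her set and the centers. The goal is to minimize the total payment. We ask whether this is possible when the addresses are self-reported. A randomized algorithm is *$\gamma$-truthful* if no lie reduces the liar's expected cost by more than a factor of $\gamma$. For $m=k=1$, there are $1$-truthful algorithms with a constant approximation ratio.

We prove that a second address rules out *every* finite ratio, already for four people and one center on the line, and even for some absolute constant $\gamma>1$. With a larger constant number of addresses, $1$-truthful approximation is impossible for every power $z\ge1$ of the distance. Against coalitions we find the exact threshold: for every $d$, $k$ and $z$, a finite ratio is achievable for all $n,m$ if $\gamma>2$, and is not if $\gamma<2$. Against a single liar, every $\gamma>4/3$ suffices for sets-$k$-means. Our algorithm takes $O(n)$ time when the other parameters are fixed, and its ratio $O(n)$ is optimal up to a constant factor.

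## 1 Introduction

A clustering algorithm usually takes its input as given. When the records are supplied by people who care about the output, this assumption needs justification. The mean of $n$ numbers, for example, can be moved anywhere by whoever supplies one of them. Randomization repairs this cheaply. If we return the point of a uniformly random person, then nobody gains by lying, and the expected sum of squared distances is twice the optimum.

**Sets clustering.** Jubran, Tukan, Maalouf and Feldman (2020) replaced each input point by a set $P_i\subseteq\mathbb{R}^d$ of $m$ points. Their *sets-$k$-means* is a set $C$ of $k$ centers that minimizes
$$\sum_{i=1}^n\ \min_{p\in P_i,\,c\in C}\|p-c\|^2 .$$
For $k=1$ it is called the *sets-mean*. Their motivating task is to locate a gas station for people who can refuel either near home or near work. Using coresets, they compute a $(1+\varepsilon)$-approximation in near-linear time for fixed $d,k,m,\varepsilon$.

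**Example.** Three people on a road have the addresses $\{0,100\}$, $\{3,100\}$ and $\{0,104\}$. The sets-mean is $1$, and the second person pays $4$. If she reports $\{100,1000\}$, the station moves to $101\frac13$ and she pays $16/9$. She has vetoed one town by denying that she has an address there. This kind of lie does not exist for $m=1$.

### 1.1 Applications

**Facility location.** A municipality that asks residents where they live and work has little means of checking the answers.

**Scheduling.** For $d=1$, each participant lists a few convenient times, and an organizer schedules $k$ sessions of an event. Hiding a convenient time is a familiar way to influence the schedule.

### 1.2 Why is it Hard?

**A dictator does not determine a center.** Suppose that everybody works in the same building, while the homes are scattered. The optimal cost is zero, so a finite ratio requires choosing this building with probability one. The report of a single person does not tell us which of her addresses it is. We must consult the others, and this lets them veto.

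**Every person matters.** The optimal cost may be tiny compared with the distance between two addresses of the same person. Hence one report can turn the best town into an arbitrarily bad one, and it cannot be ignored or outvoted.

### 1.3 Truthful Mechanisms

An algorithm whose input is self-reported is called a *mechanism*. Approximation by truthful mechanisms without payments was put forward by Procaccia and Tennenholtz (2013).

**One address.** For the mean on the line, the optimal ratio is $2$ for deterministic mechanisms and $3/2$ for randomized ones (Feldman and Wilf, 2011). For $k\ge3$ centers on the line, no deterministic anonymous truthful mechanism has a finite ratio (Fotakis and Tzamos, 2012). Randomization removes that obstacle: the Equal Cost mechanism of Fotakis and Tzamos (2013) resists coalitions and has ratio $n$, for every $k$ and every concave cost. The same paper rules out a bounded ratio for randomized mechanisms, using a cost that is exponential in the distance. Recent lower bounds for one center in $\mathbb{R}^d$ and the maximum distance are constants that tend to $2$ (Barak and Talgam-Cohen, 2026; Hastings and Ivkov, 2026).

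**Several addresses.** Earlier models evaluate a center by the sum or the maximum of a person's distances (Procaccia and Tennenholtz, 2013; Wang et al., 2025), and admit constant ratios. The closest model to ours is the double-peaked one of Filos-Ratsikas et al. (2017). There, the two peaks are a publicly known distance apart and costs are bounded away from zero. It also admits a randomized truthful mechanism with a finite ratio.

**Approximate truthfulness.** Bounding the factor that liars can gain was studied for an obnoxious facility by Oomine et al. (2017), and for two facilities by Fullerton et al. (2025).

We know of no such result for the objective of Jubran et al. This leads to our question: **can the sets-$k$-means be approximated truthfully, and if not, how much must liars be allowed to gain?**

### 1.4 Main Contributions

**(i):** No randomized truthful mechanism for sets-$k$-means has a finite ratio, for any $d,k\ge1$, $m\ge2$ and $n\ge k+3$. This remains true if liars may gain a small absolute constant factor; see Theorem 4.2.

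**(ii):** For every power $z\ge1$ of the distance, including the sets-$k$-median ($z=1$), truthful approximation is impossible once $m$ and $n-k$ exceed constants that depend on $d$ and $z$; see Theorem 4.3(i).

**(iii):** The factor that coalitions must be allowed to gain has threshold exactly $2$, for all $d,k,z$; see Theorems 4.3(ii) and 5.3(i).

**(iv):** A linear-time mechanism limits the gain of a single liar to $3/2+\varepsilon$ for every $z$, and to $4/3+\varepsilon$ for $z=2$. Its ratio is $O(n)$, and every constant bound on the gain forces ratio $\Omega(n)$; see Theorems 5.3 and 4.4.

### 1.5 Novelty

**No four-way interactions.** When the addresses lie near two distant towns, the expected squared distances are described by four parameters. We show that, for a suitable family of inputs, truthfulness forces the mixed derivative of these parameters in four reports to vanish. Yet choosing the better town requires a joint dependence on all four. Mixed derivatives and differences were used by Laffont and Maskin (1980) and Walker (1980) to study budget balance of payments. Here there are no payments, and the constraint comes from the geometry.

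**Repeated vetoes.** To deter a veto, a mechanism must make the remaining towns more expensive for everybody. A chain of vetoes drives this common cost toward $\gamma/(\gamma-1)$, whereas a coalition can always bring it down to $\gamma$. The two values meet at $\gamma=2$.

**A common fee.** Like Equal Cost, our mechanism ties everybody's cost to the optimal covering radius. Like the mechanism of Fullerton et al. (2025), it deliberately places centers away from the people. We do this by a lottery that adds almost the same amount to the cost of *every* set of $m$ points, reported or not.

## 2 Definitions

Fix integers $n,m,k,d\ge1$ and a real $z\ge1$. We write $[n]=\{1,\dots,n\}$, and $e$ denotes a fixed unit vector in $\mathbb{R}^d$. For finite non-empty $P,C\subseteq\mathbb{R}^d$, let
$$\operatorname{dist}(P,C)=\min_{p\in P,\,c\in C}\|p-c\|,\qquad D(P,C)=\operatorname{dist}(P,C)^z .$$
A point is identified with its singleton. An *$m$-set* consists of $m$ distinct points. A *profile* is a tuple $\mathcal P=(P_1,\dots,P_n)$ of $m$-sets, and $\mathrm{OPT}(\mathcal P)=\min_{1\le|C|\le k}\sum_iD(P_i,C)$.

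**Definition 2.1 (Mechanism).** A *mechanism* maps each profile $\mathcal P$ to a distribution over non-empty sets $C$ of at most $k$ centers. For every $m$-set $P$, let $u_{\mathcal P}(P)=\mathbb E\,D(P,C)$. The mechanism has *ratio* $\alpha$ if $\sum_iu_{\mathcal P}(P_i)\le\alpha\cdot\mathrm{OPT}(\mathcal P)$ for every $\mathcal P$.

A *finite ratio* may depend arbitrarily on $n,m,k,d,z$. Our impossibility results therefore apply to the maximum cost as well. We assume no anonymity, continuity or measurability in $\mathcal P$, and no bound on the running time.

**Definition 2.2 (Truthfulness).** Let $\gamma\ge1$. A mechanism is *$\gamma$-group-truthful* if, for every non-empty $G\subseteq[n]$ and all profiles $\mathcal P,\mathcal P'$ that agree outside $G$, some $i\in G$ satisfies
$$u_{\mathcal P}(P_i)\le\gamma\cdot u_{\mathcal P'}(P_i).$$
It is *$\gamma$-truthful* if this holds whenever $|G|=1$, and *truthful* if it is $1$-truthful.

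## 3 Separated Sites

All our lower bounds place the addresses near $M$ sites that are far apart.

**Definition 3.1 (Types and configurations).** A *type* is a tuple $a=(a_1,\dots,a_M)$ of finite subsets of $\mathbb{R}^d$ with $1\le\sum_s|a_s|\le m$. It is *full* if no $a_s$ is empty. A *configuration* $A$ assigns types to the first $n-k+1$ people. A site $s\in[M]$ is *open* in $A$ if $a_s\ne\emptyset$ for every type $a$ in $A$. We only consider configurations that have an open site.

For every type $a$ and integer $L\ge1$, fix an $m$-set $P^L(a)$ as follows. Take $\bigcup_s(sLe+a_s)$, and pad it with points at distance at most $1/L$ from this union. The last $k-1$ people are *anchors*. The $j$th anchor has a fixed $m$-set that contains $-jLe$ and lies within distance $1/L$ of it.

A configuration $A$ thus defines a profile for every $L$. We denote by $u_A(a)$ the expected cost of $P^L(a)$ when this profile is reported. In the lower bounds, $O(1)$ and $o(1)$ refer to $L\to\infty$ with everything else fixed.

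The next lemma says that a mechanism with a finite ratio can only choose an open site $\sigma$, an offset $\xi$, and a fee $T$ that is common to all full types.

**Lemma 3.2.** *Fix a mechanism with a finite ratio and a configuration $A$. For every large $L$, there are a number $T\ge0$, a random open site $\sigma$ and a random vector $\xi\in\mathbb{R}^d$, with $T+\mathbb E\|\xi\|^z=O(1)$, such that the following hold.*

*(i) Every fixed full type $a$ satisfies $u_A(a)=\mathbb E\,D(a_\sigma,\xi)+T+o(1)$.*

*(ii) Suppose that $s$ is the only open site, that every type in $A$ contains a point $b$ at site $s$, and that some full type in $A$ equals $\{b\}$ there. Then every fixed full type $a$ satisfies $u_A(a)=D(a_s,b)+o(1)$.*

## 4 Lower Bounds for Sets Clustering

This section describes the constructions and states the results. Complete proofs are in the appendix.

### 4.1 Constructions

**Overview and intuition for pairs.** There are two sites. Persons 1 and 2 are at offsets $t_1$ and $-t_2$ from the first site, and exactly at the second. Persons 3 and 4 are exactly at the first site, and at offsets $t_3$ and $-t_4$ from the second. If one $t_i$ is much larger than the others, the mechanism must avoid the site where it occurs. So the probability of choosing the first site essentially indicates whether the largest $t_i$ belongs to person 3 or 4. This indicator has a non-zero fourth mixed difference, which Lemma 4.1 forbids.

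**Overview and intuition for larger sets.** The sites are the leaves of a tree. Each non-root node has two people who have many addresses near every site below this node, and one address near every other site. Some subtree of the root is rarely used, and one of its two people is tempted to veto everything outside it. The mechanism must respond by raising everybody's cost. We repeat this inside the subtree until one site remains. The cost is then so high that people prefer to report a common address.

### 4.2 Main Theorems

The following lemma limits the interaction between reports. It samples $F$ on a grid because $F$ is not assumed to be measurable.

**Lemma 4.1.** *Let $\Omega=(0,\infty)^r$. Let $\theta_1,\dots,\theta_r:(0,\infty)\to\mathbb{R}^r$ be smooth functions such that $\theta_1(t_1),\dots,\theta_r(t_r)$ are linearly independent for every $t\in\Omega$. Let $F:\Omega\to\mathbb{R}^r$ be bounded on compact sets, and suppose that*
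$$\langle\theta_i(t_i),F(t)\rangle\le\langle\theta_i(t_i),F(t')\rangle\tag{1}$$
*whenever $t$ and $t'$ differ only in coordinate $i$. Put $F_h(t)=F(h\lceil t_1/h\rceil,\dots,h\lceil t_r/h\rceil)$. Then, for every smooth $\psi$ with compact support in $\Omega$,*
$$\lim_{h\to0^+}\int_\Omega F_h\;\partial_1\cdots\partial_r\psi=0 .$$

**Theorem 4.2 (Two addresses suffice).** *There is an absolute constant $\gamma_0>1$ such that, for $z=2$ and all $d,k\ge1$, $m\ge2$ and $n\ge k+3$, no $\gamma_0$-truthful mechanism has a finite ratio.*

**Theorem 4.3 (All powers, and coalitions).** *Let $d\ge1$, $z\ge1$ and $\gamma\in[1,2)$. There are $m_0,n_0$, depending only on $d,z,\gamma$, such that for all $k\ge1$, $m\ge m_0$ and $n\ge n_0+k$:*

*(i) no truthful mechanism has a finite ratio;*

*(ii) no $\gamma$-group-truthful mechanism has a finite ratio.*

Even when $\gamma$ is large enough to allow a finite ratio, this ratio grows linearly with $n$.

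**Theorem 4.4.** *Let $m\ge2$ and $n\ge k+2$. A $\gamma$-truthful mechanism with ratio $\alpha$ satisfies $\alpha\ge(n-k-1)/(2^z\gamma)$.*

## 5 A Mechanism for Sets Clustering

The *radius* of $C$ for a profile $\mathcal P$ is $\max_i\operatorname{dist}(P_i,C)$. Let $\rho(\mathcal P)$ be the smallest radius of a set of at most $k$ centers. Note that $\rho(\mathcal P)^z\le\mathrm{OPT}(\mathcal P)$. Throughout this section, $\beta\in(0,1/2]$ is an accuracy parameter.

### 5.1 Algorithms

**Overview and intuition behind Algorithm 1.** This is the farthest-point branching of Bădoiu, Har-Peled and Indyk (2002), where we also guess which point of the farthest set is served. It approximates $\rho(\mathcal P)$.

> **Algorithm 1:** Sets-Center$(\mathcal P,k,\beta)$
>
> 1. Build a search tree of depth $k(1+\lceil\beta^{-2}\rceil)$ by Steps 2 and 3. Each node holds sets $S_1,\dots,S_k$, which are all empty at the root.
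> 2. The *candidate* of a non-root node consists of the centers of the smallest enclosing balls of its non-empty sets $S_j$.
> 3. To expand a node, pick a set $P_i$ that is farthest from its candidate ($P_1$ at the root). For every $p\in P_i$ and $j\in[k]$, create a child by adding $p$ to $S_j$.
> 4. Return a candidate of smallest radius.

**Overview and intuition behind Algorithm 2.** We usually return the centers of Algorithm 1, but with a small probability we shift them far away. In expectation this charges a fee $T$ that is determined by the radius. A liar can lower the fee only by leaving her true set uncovered. The shifts have many different lengths, so that $m$ hidden addresses cannot be close to most of the shifted solutions.

> **Algorithm 2:** Common-Fee$(\mathcal P,k,K,\beta)$
>
> 1. $C^*:=$ Sets-Center$(\mathcal P,k,\beta)$, and $r:=$ the radius of $C^*$.
> 2. $T:=Kr^z$ and $J:=\lceil mk/\beta\rceil$.
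> 3. For every $j\in[J]$, set $R_j:=T^{1/z}\beta^{-2j}$ and $q_j:=\beta^{2jz}/J$.
> 4. Return $C^*+R_je$ with probability $q_j$ for each $j\in[J]$, and $C^*$ with the remaining probability.

### 5.2 Main Theorem

**Lemma 5.1.** *The output of Algorithm 1 has radius at most $(1+\beta)\rho(\mathcal P)$. For fixed $d,k,m,\beta$ it is computed in $O(n)$ time.*

**Lemma 5.2.** *Let $C$ be the output of Algorithm 2. Every $m$-set $P$ satisfies*
$$(1-\beta)^{z+1}\big(D(P,C^*)+T\big)\le\mathbb E\,D(P,C)\le(1-\beta)^{-z}\big(D(P,C^*)+T\big).$$

**Theorem 5.3.** *Let $\varepsilon>0$, and choose $\beta$ such that $(1+\beta)^z(1-\beta)^{-2z-1}\le1+\varepsilon$. Algorithm 2 has ratio $(1+\varepsilon)(1+K)n$, and takes $O(n)$ time when the other parameters are fixed. Moreover:*

*(i) for $K=1$ it is $2(1+\varepsilon)$-group-truthful;*

*(ii) for $K=2$ it is $\frac32(1+\varepsilon)$-truthful;*

*(iii) for $K=3$ and $z=2$ it is $\frac43(1+\varepsilon)$-truthful.*

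Combining Theorems 4.3(ii) and 5.3(i) gives the threshold for coalitions.

**Corollary 5.4.** *Fix $d,k\ge1$ and $z\ge1$. Consider the values of $\gamma$ for which a $\gamma$-group-truthful mechanism with a finite ratio exists for all $n$ and $m$. Their infimum is exactly $2$.*

## 6 Conclusions and Open Problems

For fixed parameters, the sets-mean is easy to approximate computationally, yet it has no truthful approximation. The factor that liars must be allowed to gain is a small constant, and for coalitions the threshold is $2$.

For a single liar and $z=2$, we only locate the threshold in $(1,4/3]$, and our proof gives no numerical value for $\gamma_0$. We do not know whether two addresses suffice for the impossibility when $z=1$. The sets-mean of three people is also open. For two people, returning the point of $P_1$ that is nearest to $P_2$ is truthful and has ratio $2$.

Finally, opening all $m$ addresses of a random person is truthful, and its expected cost is at most twice that of the sets-mean. Theorem 4.2 shows that this number of centers is necessary for $m=2$. Is it necessary for every $m$?

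## References

- Bădoiu, M., Har-Peled, S., and Indyk, P. Approximate clustering via core-sets. *STOC*, 2002.
- Barak, Z. and Talgam-Cohen, I. Ex-ante versus ex-post: egalitarian facility location mechanism design. arXiv:2608.14499, 2026.
- Feldman, M. and Wilf, Y. Randomized strategyproof mechanisms for facility location and the mini-sum-of-squares objective. arXiv:1108.1762, 2011.
- Filos-Ratsikas, A., Li, M., Zhang, J., and Zhang, Q. Facility location with double-peaked preferences. *Autonomous Agents and Multi-Agent Systems*, 2017.
- Fotakis, D. and Tzamos, C. On the power of deterministic mechanisms for facility location games. arXiv:1207.0935, 2012.
- Fotakis, D. and Tzamos, C. Strategyproof facility location for concave cost functions. arXiv:1305.3333, 2013.
- Fullerton, E. J., Hu, Z., and Plaxton, C. G. Constant-approximate and constant-strategyproof two-facility location. arXiv:2507.04485, 2025.
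- Hastings, J. and Ivkov, M. Maximum-cost strategic facility location: the limits of randomization. arXiv:2608.16019, 2026.
- Jubran, I., Tukan, M., Maalouf, A., and Feldman, D. Sets clustering. *ICML*, 2020. arXiv:2003.04135.
- Laffont, J.-J. and Maskin, E. A differential approach to dominant strategy mechanisms. *Econometrica*, 1980.
- Lu, P., Sun, X., Wang, Y., and Zhu, Z. A. Asymptotically optimal strategy-proof mechanisms for two-facility games. *EC*, 2010.
- Oomine, M., Shurbevski, A., and Nagamochi, H. Parameterization of strategy-proof mechanisms in the obnoxious facility game. *Journal of Graph Algorithms and Applications*, 2017.
- Procaccia, A. D. and Tennenholtz, M. Approximate mechanism design without money. *ACM Transactions on Economics and Computation*, 2013.
- Walker, M. On the nonexistence of a dominant strategy mechanism for making optimal public decisions. *Econometrica*, 1980.
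- Wang, H., Fang, Q., and Liu, W. Facility location games for multi-location agents with satisfaction. arXiv:2512.22873, 2025.

## A Proof of Lemma 3.2

Placing centers at $-jLe$ for $j\in[k-1]$, and at $sLe$ for an open site $s$, shows that $\mathrm{OPT}=O(1)$. Hence every person has expected cost $O(1)$. Let $C$ be the output, and let $\mathcal E$ be the event that every reported set is within distance $\sqrt L$ of $C$. By Markov's inequality, $\Pr[\mathcal E^c]=o(1)$.

Suppose that $L$ is large and $\mathcal E$ occurs. The anchors use $k-1$ distinct centers, none of which is near a site. All the other people must therefore use the one remaining center. It has the form $\sigma Le+\xi$, where $\sigma$ is open and $\|\xi\|\le2\sqrt L$. On $\mathcal E^c$, define $\xi=0$ and let $\sigma$ be a fixed open site.

Put $Z=\{sLe: s\in[M]\}$ and $T=\mathbb E[D(Z,C)\mathbf 1_{\mathcal E^c}]$. The set $P_1$ of the first person satisfies $\operatorname{dist}(Z,C)\le\operatorname{dist}(P_1,C)+O(1)$. Therefore
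$$T+\mathbb E\|\xi\|^z=\mathbb E\,D(Z,C)=O(1).$$

**(i):** Let $U$ equal $\operatorname{dist}(a_\sigma,\xi)$ on $\mathcal E$, and $\operatorname{dist}(Z,C)$ on $\mathcal E^c$. Then
$$\mathbb E\,U^z=\mathbb E\,D(a_\sigma,\xi)+T+o(1)=O(1).$$
On $\mathcal E$, the variables $U$ and $\operatorname{dist}(P^L(a),C)$ differ by at most $1/L$ when $L$ is large. On $\mathcal E^c$, they differ by at most the Hausdorff distance between $P^L(a)$ and $Z$, which is $O(1)$ because $a$ is full. So the $z$th absolute moment of their difference is $o(1)$. Minkowski's inequality gives $u_A(a)=\mathbb E\,U^z+o(1)$.

**(ii):** Here $\mathrm{OPT}=0$, so every person has expected cost zero. Applying (i) to the full type that equals $\{b\}$ at $s$ gives $\mathbb E\|\xi-b\|^z+T=o(1)$. The claim follows from (i) and Minkowski's inequality. ∎

## B Lower Bounds with Full Proofs

### B.1 Proof of Lemma 4.1

For $h\le1$, the functions $F_h$ are measurable and uniformly bounded on each compact set. Every sequence $h\to0$ thus has a subsequence along which $F_h$ converges weak-$*$ in $L^\infty$, on every compact set, to some $\bar F$. It suffices to prove that $\partial_1\cdots\partial_r\bar F=0$ as a distribution.

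Fix $i\in[r]$, and let $e_i$ be the $i$th standard basis vector. Write
$$\theta^h(t)=\theta_i(h\lceil t_i/h\rceil),\qquad V_h=\langle\theta^h,F_h\rangle,\qquad \nabla_hg(t)=\frac{g(t+he_i)-g(t)}h .$$
Applying (1) to two adjacent grid points, in both directions, yields
$$\langle\nabla_h\theta^h(t),F_h(t+he_i)\rangle\ \le\ \nabla_hV_h(t)\ \le\ \langle\nabla_h\theta^h(t),F_h(t)\rangle .$$

We have $\theta^h\to\theta_i$ and $\nabla_h\theta^h\to\theta_i'$ uniformly on compact sets. Also, $F_h(\cdot+he_i)$ has the same weak-$*$ limit as $F_h$. Hence both outer terms converge as distributions to $\langle\theta_i',\bar F\rangle$, while the middle term converges to $\partial_i\langle\theta_i,\bar F\rangle$. Testing against non-negative functions shows that these limits are equal. By the product rule,
$$\langle\theta_i,\partial_i\bar F\rangle=0 .$$

Since $\theta_i$ depends only on $t_i$, differentiating once in each of the other variables gives $\langle\theta_i,\partial_1\cdots\partial_r\bar F\rangle=0$. This holds for every $i$. The matrix with rows $\theta_i(t_i)$ has a smooth inverse on $\Omega$, so $\partial_1\cdots\partial_r\bar F=0$. ∎

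### B.2 Proof of Theorem 4.2

Let $z=2$ and $M=2$. For reals $x,y$, write $(x,y)$ for the full type $(\{xe\},\{ye\})$. We take limits of bounded sequences along a fixed free ultrafilter on the positive integers. In Steps 1 and 2, fix a $\gamma$-truthful mechanism with a finite ratio and $\gamma\le4$.

**Step 1: Four parameters.** For a configuration $A$, use Lemma 3.2 to define
$$\pi=\Pr[\sigma=1],\quad X=\mathbb E[\langle\xi,e\rangle\mathbf 1_{\sigma=1}],\quad Y=\mathbb E[\langle\xi,e\rangle\mathbf 1_{\sigma=2}],\quad S=\mathbb E\|\xi\|^2+T .$$
These are bounded in $L$. From now on, $\pi,X,Y,S$ and $u_A$ denote their limits as $L\to\infty$. The truthfulness inequalities for full types are preserved, and Lemma 3.2(i) becomes
$$u_A(x,y)=\pi x^2+(1-\pi)y^2-2Xx-2Yy+S.\tag{2}$$
We have $|X|,|Y|\le\sqrt S$. Moreover,
$$\sqrt{u_A(x,y)},\quad\sqrt S,\quad\sqrt{\pi x^2+(1-\pi)y^2}\quad\text{satisfy the three triangle inequalities.}\tag{3}$$
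Indeed, let $\zeta=xe$ if $\sigma=1$, and $\zeta=ye$ otherwise. The three numbers are the limits of the side lengths of the triangle with vertices $(0,0)$, $(\zeta,0)$ and $(\xi,\sqrt T)$ in the Hilbert space $L^2\oplus\mathbb{R}$.

**Step 2: Bounds that do not depend on the ratio.** For $t\in\Omega=(0,\infty)^4$, let $A(t)$ give persons 1 to 4 the types
$$(t_1,0),\qquad(-t_2,0),\qquad(0,t_3),\qquad(0,-t_4),$$
and give $(0,0)$ to all other non-anchors. Let $F(t)=(\pi,X,Y,S)$ be its parameters. Put $\tau_1=t_1+t_2$ and $\tau_2=t_3+t_4$. We claim that
$$\sqrt S\le6\min\{\tau_1,\tau_2\},\qquad\sqrt{1-\pi}\le\frac{36\tau_1}{\tau_2},\qquad\sqrt\pi\le\frac{36\tau_2}{\tau_1}.\tag{4}$$

Suppose that $A'$ is obtained from a configuration $A$ by changing one type from $(x,0)$ to $(0,0)$. By (3) and truthfulness,
$$\sqrt{S_A}\le|x|+\sqrt{u_A(x,0)}\le|x|+2\sqrt{u_{A'}(x,0)}\le3|x|+2\sqrt{S_{A'}} .$$
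Now let $A$ be any configuration in which persons 1 and 2 are as in $A(t)$, and every other type equals $\{0\}$ at site 1. Changing both persons to $(0,0)$ makes $\mathrm{OPT}=0$, and hence $S=0$. Two applications of the last inequality give
$$\sqrt{S_A}\le3t_1+6t_2\le6\tau_1.\tag{5}$$
This applies to $A(t)$. Exchanging the roles of the sites completes the first bound in (4).

Next, let person 3 deviate from $A(t)$ to $(\{0\},\emptyset)$, and call the result $A'$. Only site 1 is open in $A'$, so $u_{A'}(0,t_3)=S_{A'}$. Since (5) applies to $A'$, truthfulness gives $\sqrt{u_{A(t)}(0,t_3)}\le12\tau_1$. By (3) and (5), the parameter $\pi$ of $A(t)$ satisfies $\sqrt{1-\pi}\;t_3\le18\tau_1$. The same holds for $t_4$, and adding the two inequalities proves the second bound in (4). The third is symmetric.

**Step 3: Passing to exact truthfulness.** Assume that the theorem is false. Then for every integer $j\ge1$ there is a $(1+1/j)$-truthful mechanism with a finite ratio, for some admissible $n,m,k,d$ that may depend on $j$. By (4), the corresponding functions $F$ are bounded on compact subsets of $\Omega$, uniformly in $j$. Let $F$ now denote their pointwise limit along the ultrafilter. It still satisfies (4).

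By (2), $u_{A(t)}(x,y)=y^2+\langle(x^2-y^2,-2x,-2y,1),F(t)\rangle$ for each of these mechanisms. Since $1+1/j\to1$, the limit $F$ satisfies (1) with
$$\begin{aligned}\theta_1&=(t_1^2,\,-2t_1,\,0,\,1),&\theta_3&=(-t_3^2,\,0,\,-2t_3,\,1),\\ \theta_2&=(t_2^2,\,2t_2,\,0,\,1),&\theta_4&=(-t_4^2,\,0,\,2t_4,\,1).\end{aligned}$$
The span of these vectors contains
$$\frac{t_2\theta_1+t_1\theta_2}{\tau_1}=(t_1t_2,0,0,1)\qquad\text{and}\qquad\frac{t_4\theta_3+t_3\theta_4}{\tau_2}=(-t_3t_4,0,0,1).$$
It therefore contains the first and fourth standard basis vectors, and then also the other two. So the four vectors are independent on all of $\Omega$, and Lemma 4.1 applies.

**Step 4: A non-zero mixed difference.** Let $H=1000$. For $j\in[8]$, let $g_j$ be a smooth probability density supported in $[H^j,2H^j]$. The function
$$\psi(t)=\prod_{i=1}^4\int_0^{t_i}(g_i-g_{i+4})$$
is smooth and has compact support in $\Omega$. Furthermore,
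$$\partial_1\partial_2\partial_3\partial_4\psi=\sum_{I\subseteq[4]}(-1)^{|I|}\nu_I,\qquad\text{where}\quad\nu_I(t)=\prod_{i\notin I}g_i(t_i)\prod_{i\in I}g_{i+4}(t_i).$$

Take a point in the support of the density $\nu_I$, and round it up to a grid of width $h\le1$. Its largest coordinate has index $\max I$, or index $4$ if $I=\emptyset$. This coordinate is at least $H/3$ times each of the others. Let $\chi(I)=1$ if its index is $3$ or $4$, and $\chi(I)=0$ otherwise. In the first case $\tau_1/\tau_2\le6/H$, and in the second $\tau_2/\tau_1\le6/H$. By (4), at the rounded point,
$$|\pi-\chi(I)|\le(216/H)^2<0.05 .$$

The signs $(-1)^{|I|}$ cancel over the sets with $\max I=3$, and also over those with $\max I=4$. The empty set contributes $1$, so $\sum_I(-1)^{|I|}\chi(I)=1$. Hence the first coordinate of $\int F_h\,\partial_1\partial_2\partial_3\partial_4\psi$ is at least $1-16\cdot0.05=0.2$ for every $h\le1$. This contradicts Lemma 4.1. ∎

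### B.3 Proof of Theorem 4.3

Let $B\ge2$ and $\ell\ge1$ be integers, and let $\delta\in(0,1)$. Let $N$ be a finite subset of the closed unit ball that contains $\pm e$, such that every point of the ball is within distance $\delta$ of $N$.

The sites are the $M=B^\ell$ leaves of a complete $B$-ary tree of depth $\ell$. A leaf is considered to be below itself. For every non-root node $v$ and every $p\in\{e,-e\}$, there is a person $(v,p)$ with the full type
$$a^{v,p}_s=\begin{cases}N&\text{if $s$ is below $v$},\\ \{p\}&\text{otherwise.}\end{cases}$$
Any further non-anchors have $N$ at every site. The construction is possible whenever $m\ge M|N|$ and $n-k$ is at least twice the number of nodes.

A *descent of length $j$* is a configuration of the following form. Choose a path $v_0,v_1,\dots,v_j$ down from the root $v_0$. For each $i\in[j]$, one of the two people of $v_i$ replaces her addresses by $\emptyset$ at all sites that are not below $v_i$. The open sites are then exactly those below $v_j$.

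For a descent $A$, with $(\sigma,\xi,T)$ from Lemma 3.2, define
$$W=\max\{1,\|\xi\|\}^z,\qquad w(A)=\mathbb E\,W+T\ \ge1 .$$
We use two pointwise inequalities:
$$\tfrac12\big(\|\xi-e\|^z+\|\xi+e\|^z\big)\ge W,\qquad D(N,\xi)\le W-(1-\delta)^z.\tag{6}$$
The first follows from convexity and $\|\xi-e\|+\|\xi+e\|\ge2\max\{1,\|\xi\|\}$. The second follows from $\operatorname{dist}(N,\xi)+(1-\delta)\le\max\{1,\|\xi\|\}$ and the superadditivity of $x^z$.

Only finitely many configurations and types occur in this proof. Hence the $o(1)$ terms are uniform, although our choices may depend on $L$.

**Lemma B.1.** *Let $\gamma\ge1$ and $\omega<\sum_{i\ge0}\gamma^{-i}$. There are $B,\ell$ and $\delta_0>0$, depending only on $\gamma,\omega,z$, with the following property. For every $\delta\le\delta_0$, every $\gamma$-truthful mechanism with a finite ratio, and every large $L$, some descent $A$ of length $\ell$ has $w(A)>\omega$.*

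*Proof.* Choose $\ell$, and then $\eta\in(0,1/2)$, such that $(1-\eta)^\ell\sum_{i=0}^\ell\gamma^{-i}>\omega$. Take $B\ge1/\eta$, and $\delta_0$ such that $(1-\delta_0)^z\ge1-\eta$.

Let $A$ be a descent of length $j<\ell$. Some child $v$ of $v_j$ satisfies $\mathbb E[W\mathbf 1_{\sigma\text{ below }v}]\le\eta\,\mathbb E\,W$. By Lemma 3.2(i) and the first inequality in (6), some $p\in\{e,-e\}$ satisfies
$$u_A(a^{v,p})\ge(1-\eta)\,w(A)-o(1).$$
Extend $A$ to a descent $A'$ of length $j+1$ using the person $(v,p)$. Her true type equals $N$ at every open site of $A'$. By the second inequality in (6),
$$u_{A'}(a^{v,p})\le w(A')-(1-\eta)+o(1).$$
Since the mechanism is $\gamma$-truthful,
$$w(A')\ge(1-\eta)\big(1+w(A)/\gamma\big)-o(1).$$
Starting from $w\ge1$ and repeating this $\ell$ times gives a descent with $w\ge(1-\eta)^\ell\sum_{i=0}^\ell\gamma^{-i}-o(1)$. ∎

In a descent $A$ of length $\ell$, a single site $s$ is open. Call a person *sparse* if her type at $s$ is $\{e\}$ or $\{-e\}$. Both kinds exist, and their types are full. Every other non-anchor has $N$ at $s$, including those who deleted addresses. So $s$ remains the only open site when sparse people change their reports to other full types.

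By Lemma 3.2(i), a sparse person with $\{p\}$ at $s$ has cost $f_A(p)+o(1)$, where
$$f_A(p)=\mathbb E\|\xi-p\|^z+T .$$
The same formula, with the corresponding $\xi$ and $T$, holds after such changes.

**Proof of (i).** Assume that a truthful mechanism has a finite ratio. Apply Lemma B.1 with $\gamma=1$ and $\omega=2^z+1$ to obtain $A$.

We move people with the same cost one at a time, as in Lu et al. (2010). Let each sparse person with $\{e\}$ at $s$ switch to the type $(\{-e\},\dots,\{-e\})$. By truthfulness, no switch decreases $f(e)$ by more than $o(1)$. After the last switch, Lemma 3.2(ii) applies with $b=-e$, so $f(e)=2^z+o(1)$. Therefore $f_A(e)\le2^z+o(1)$, and by symmetry $f_A(-e)\le2^z+o(1)$. By (6),
$$w(A)\le\tfrac12\big(f_A(e)+f_A(-e)\big)\le2^z+o(1),$$
which contradicts $w(A)>2^z+1$.

**Proof of (ii).** Assume that a $\gamma$-group-truthful mechanism has a finite ratio. Since $\gamma<2$, Lemma B.1 applies with $\omega=2$. Put $\lambda=1-2^{-1/z}$, and choose $\delta\le\delta_0$ such that
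$$\gamma(1+\delta/\lambda)^z<2.\tag{7}$$
For large $L$ we obtain a descent $A$ of length $\ell$ with $w=w(A)>2$. We now find one point that all the sparse people prefer to the lottery.

Let $\xi^*=\xi$ if $\|\xi\|\le1$, and $\xi^*=\xi/\|\xi\|^2$ otherwise. Expanding the squared norms shows that $\|\xi-p\|^z=W\|\xi^*-p\|^z$ for every unit vector $p$. Put $b=\mathbb E[W\xi^*]/w$. By Jensen's inequality, for $p=\pm e$,
$$f_A(p)=\mathbb E\big[W\|\xi^*-p\|^z\big]+T\|0-p\|^z\ \ge\ w\|b-p\|^z .$$
We also have $W\|\xi^*\|\le W^{1-1/z}$. By concavity, $\|b\|\le w^{-1/z}\le1-\lambda$. Hence $\|b-p\|\ge\lambda$, and there is $b'\in N$ with $\|b'-b\|\le\delta$.

Let all the sparse people jointly report $(\{b'\},\dots,\{b'\})$. By Lemma 3.2(ii), a member whose true type at $s$ is $\{p\}$ now pays $\|b'-p\|^z+o(1)$. Group-truthfulness thus gives, for some $p\in\{e,-e\}$,
$$2\|b-p\|^z\le\gamma\big(\|b-p\|+\delta\big)^z+o(1).$$
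Dividing by $\|b-p\|^z\ge\lambda^z$ contradicts (7) for large $L$. ∎

### B.4 Proof of Theorem 4.4

Let $M=2$. Give two people the types $a=(\{e\},\{0\})$ and $a'=(\{0\},\{e\})$. Give the other $n-k-1$ non-anchors the type $a^0=(\{0\},\{0\})$. Call this configuration $A$. By Lemma 3.2(i),
$$u_A(a)+u_A(a')\ge\mathbb E\big[\|\xi\|^z+\|\xi-e\|^z\big]-o(1)\ge2^{1-z}-o(1).$$
By symmetry, we may assume that $u_A(a)\ge2^{-z}-o(1)$ for infinitely many $L$.

Let the person of type $a$ report $(\emptyset,\{0\})$. The resulting configuration $A'$ has $\mathrm{OPT}\le1$, so $u_{A'}(a^0)\le\alpha/(n-k-1)$. Only site 2 is open in $A'$, so $u_{A'}(a)=u_{A'}(a^0)+o(1)$. Truthfulness now gives $2^{-z}\le\gamma\alpha/(n-k-1)$. ∎

## C Analysis of the Mechanism

### C.1 Proof of Lemma 5.1

Let $\rho=\rho(\mathcal P)$, and fix $k$ balls of radius $\rho$ whose union meets every $P_i$. The search tree has a branch along which each $S_j$ stays inside the $j$th ball. Assume that every candidate on this branch has radius greater than $(1+\beta)\rho$.

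Consider a step of this branch that adds a point $p$ to a non-empty $S_j$. Let $(c,r)$ and $(c',r')$ be the center and radius of the smallest enclosing ball of $S_j$ before and after the step. Then $\|p-c\|>(1+\beta)\rho$ and $\|p-c'\|\le r'\le\rho$. Hence $\|c-c'\|>\beta\rho$.

The center $c$ is a convex combination of points of $S_j$ at distance $r$ from it. Averaging their squared distances to $c'$ gives
$$r'^2\ge r^2+\|c-c'\|^2>r^2+\beta^2\rho^2 .$$
Since the squared radius never exceeds $\rho^2$, each $S_j$ undergoes fewer than $\beta^{-2}$ such steps. The branch then has fewer than $k(1+\beta^{-2})$ steps, a contradiction.

The tree has $(mk)^{O(k/\beta^2)}$ leaves and constant depth. Each node takes $O(n)$ time for fixed $d,k,m,\beta$. ∎

### C.2 Proof of Lemma 5.2

The claim is immediate if $T=0$, so assume $T>0$. Put $\Delta=\operatorname{dist}(P,C^*)$. Note that $q_jR_j^z=T/J$ and $\sum_jq_j\le\beta^{2z}$.

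**Upper bound.** By convexity,
$$D(P,C^*+R_je)\le(\Delta+R_j)^z\le\beta^{1-z}\Delta^z+(1-\beta)^{1-z}R_j^z .$$
Therefore
$$\mathbb E\,D(P,C)\le(1+\beta^{z+1})\Delta^z+(1-\beta)^{1-z}T\le(1-\beta)^{-z}(\Delta^z+T).$$

**Lower bound.** Call $j\in[J]$ *bad* if $\operatorname{dist}(P,C^*+R_je)<(1-\beta)R_j$. In this case, some pair $(p,c)\in P\times C^*$ satisfies $\|p-c\|\in(\beta R_j,2R_j)$. These intervals are disjoint, since $\beta R_{j+1}=R_j/\beta\ge2R_j$. Hence at most $mk\le\beta J$ indices are bad, and
$$\mathbb E\,D(P,C)\ge(1-\beta^{2z})\Delta^z+(1-\beta)(1-\beta)^zT\ge(1-\beta)^{z+1}(\Delta^z+T).\qquad∎$$

### C.3 Proof of Theorem 5.3

Let $\mathcal P$ be the true profile and $\rho=\rho(\mathcal P)$. By Lemmas 5.1 and 5.2, every $i\in[n]$ satisfies
$$u_{\mathcal P}(P_i)\le(1-\beta)^{-z}(1+\beta)^z(1+K)\rho^z.\tag{8}$$
Summing over $i$ and using $\rho^z\le\mathrm{OPT}(\mathcal P)$ gives the ratio. The running time follows from Lemma 5.1.

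Now let $\mathcal P'$ agree with $\mathcal P$ outside a non-empty coalition $G$. Let $C'$ and $r'$ be the centers and the radius that Step 1 of Algorithm 2 computes for $\mathcal P'$. Let $i\in G$ maximize $\Delta=\operatorname{dist}(P_i,C')$. It suffices to prove that
$$\Delta^z+Kr'^z\ge K\rho^z.\tag{9}$$
Indeed, Lemma 5.2 then gives $u_{\mathcal P'}(P_i)\ge(1-\beta)^{z+1}K\rho^z$. Together with (8), this yields
$$u_{\mathcal P}(P_i)\le(1+\varepsilon)(1+1/K)\,u_{\mathcal P'}(P_i).$$

Inequality (9) is clear if $r'\ge\rho$, so assume $r'<\rho$. Every true set outside $G$ is within distance $r'$ of $C'$. By the definition of $\rho$, we get $\Delta\ge\rho$. This proves (9) for $K=1$, and hence **(i)**.

Suppose next that $G=\{i\}$. Take a closest pair $(p,c)\in P_i\times C'$, and move $c$ toward $p$ by $(\Delta-r')/2$. Every true set is now within distance $(\Delta+r')/2$ of the centers, so
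$$\Delta+r'\ge2\rho .$$
By convexity, $\Delta^z+r'^z\ge2\rho^z$. This proves (9) for $K=2$, and hence **(ii)**. For $z=2$, the Cauchy–Schwarz inequality gives
$$4\rho^2\le(\Delta+r')^2\le\tfrac43\big(\Delta^2+3r'^2\big).$$
This proves (9) for $K=3$, and hence **(iii)**. ∎
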